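# The Dimension of a Minimal Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal inequality for an integer program need not be a facet. We ask how small the dimension of its face can be when the program has $n$ distinct columns.

For set partitioning with $p$ rows, and for the group problem in $Z_q^p$ with $q$ a fixed prime power, the answer for $n=\gamma^{p+o(p)}$ is asymptotic to one of $n/2,\ n/3,\ n/4,\dots$. This holds whenever $\gamma$ lies strictly between two consecutive thresholds, and the thresholds are the growth rates of multicolored sum-free sets.

For a fixed number $p$ of rows with integer entries bounded by $\Delta$, the answer is asymptotic to $n/\lambda$, where $\lambda=\log_2(\Delta^p/n)$, provided that $\lambda\to\infty$ and $n\ge\lambda^3$. For bounded mixed programs, we bound the codimension in terms of the numbers of rows and integer variables alone.

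**Key Words:** 1. Integer programming. 2. Minimal inequalities. 3. Group problem. 4. Sum-free sets.

---

Jeroslow [11, Corollary 10] showed that the minimal inequalities of a finite bounded program are those which support the integer hull at a strictly positive point. This leaves open how large the supported face must be. Our main results (Theorems 9 and 10) determine its least possible dimension asymptotically, both for classes of group problems and for the corresponding unrelaxed integer programs.

Section 1 contains the lower bounds. They rest on a reduction (Theorem 2) which keeps the number of columns and the dimension, but makes the tight solutions disjoint. From it we derive an inequality involving only the order of the group (Theorem 4), and another for groups of prime power order (Theorem 5).

Section 2 constructs minimal inequalities which meet these bounds asymptotically. It ends with the case of continuous variables (Theorem 11).

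We know of no earlier treatment of the question, but a bound can be extracted from results on the sparsity of vertices [1], [3], [8], [10]. If a bounded face of dimension $k$ contains a positive point, then $k+1$ of its vertices already use all $n$ columns. For a group of order $D$, Gomory's bound on the support of a vertex then gives $k+1\ge n/\log_2D$.

The true value can be much larger, and it depends on the structure of the group. Let $D=2^p$ and $n=\lfloor D^{0.95}\rfloor$. In the cyclic group of order $D$, the least dimension is asymptotic to $20n/\log_2D$. In $Z_2^p$ it is asymptotic to $n/2$. If the exponent $0.95$ is lowered, the value for $Z_2^p$ stays at $n/2$ until the exponent passes $0.918\ldots$, where it drops to $n/3$. It drops to $n/4$ at $0.811\ldots$, and so on.

## Section 1: Block Form and Lower Bounds

Let $H$ be either $Z^p$ or a finite abelian group. We consider consistent constraints

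$$\text{(P)}\qquad \sum_{a\in A}m_at_a=d,\qquad t_a\ge0\text{ and integer},\ a\in A,$$

where $|A|=n$, the *columns* $m_a$ lie in $H$, and $0\ne d\in H$. For finite $H$ this is the *group problem*. The convex hull of the solutions is a pointed polyhedron [10], [14]. In the group problem its recession cone is the nonnegative orthant, so its dimension is $n$.

Consider a valid inequality with real coefficients,

$$\pi\cdot t\ge\pi_0.\tag{1}$$

It is *minimal* if no other valid inequality $\pi'\cdot t\ge\pi_0'$ has $\pi'\le\pi$ and $\pi_0'\ge\pi_0$. A solution is *tight* if it satisfies (1) with equality. The *dimension* of (1) is the affine dimension of its set of tight solutions, which is the dimension of the face it defines.

In the group problem, validity forces $\pi\ge0$. The only minimal inequality with $\pi_0\le0$ is then $0\ge0$. It has dimension $n$ and satisfies all our lower bounds trivially, so in this section we assume $\pi_0>0$ whenever $H$ is finite.

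We write $e_a$ for a unit vector, $\mathbf 1$ for a vector of ones, and $|x|$ for the sum of the co-ordinates of $x\ge0$. For $U\subseteq A$, the incidence vector of $U$ is $\chi(U)$, and we put $m(U)=\sum_{a\in U}m_a$ and $\pi(U)=\sum_{a\in U}\pi_a$. A solution $t$ *uses* $a$ if $t_a>0$.

**Lemma 1:** A valid inequality (1) is minimal if and only if every $a\in A$ is used by some tight solution.

**Proof:** Suppose the condition holds, and let $\pi'\cdot t\ge\pi_0'$ be valid with $\pi'\le\pi$ and $\pi'_0\ge\pi_0$. Every tight $t$ gives $\pi_0\le\pi_0'\le\pi'\cdot t\le\pi\cdot t=\pi_0$. Hence $\pi_0'=\pi_0$ and $\pi'=\pi$.

Conversely, let (1) be minimal. Its face is nonempty, since $\pi_0$ cannot be raised. Suppose $t_a$ vanishes on this face. Then every vertex $v$ of the hull with $v_a>0$ has $\pi\cdot v>\pi_0$, and every extreme direction $z$ with $z_a>0$ has $\pi\cdot z>0$. There are finitely many of each, so $\pi_a$ can be lowered, a contradiction. Q.E.D.

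Lemma 1 is due to Jeroslow [11, Theorem 9 and Corollary 10] for bounded programs. Blair [4] extended the necessity to rational data.

We say that a valid inequality is in *block form* if $A$ is partitioned into nonempty *blocks* $A_1,\dots,A_{k+1}$ such that the tight solutions are exactly $\chi(A_1),\dots,\chi(A_{k+1})$. Such an inequality is minimal and has dimension $k$. The next result reduces our question to this special case. The columns it produces need not be distinct.

**Theorem 2:** Suppose (P) has a minimal inequality of dimension $k$. Then there is a program with the same $H$, the same $d$ and the same number $n$ of columns, which has an inequality in block form with $k+1$ blocks. In each block, all columns but one are columns of (P), and the remaining one is a nonnegative integer combination of columns of (P).

**Proof:** Let $\Lambda\subseteq R^A$ be spanned by the differences of tight solutions of the given inequality (1). The space $W=R^A/\Lambda$ has dimension $n-k$. We denote images in $W$ by bars.

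All tight solutions have the same image $\tau$, and $\tau\ne0$. Indeed, if $H=Z^p$, the linear map $t\mapsto\sum m_at_a$ vanishes on $\Lambda$ and sends tight solutions to $d\neq0$. If $H$ is finite, we use the map $t\mapsto\pi\cdot t$ instead.

Let $V_0$ be the span of $\tau$. If $V_{j-1}\ne W$, choose $a$ with $\bar e_a\notin V_{j-1}$. By Lemma 1 there is a tight solution $t^j$ which uses $a$. Put

$$V_j=V_{j-1}+\operatorname{span}\{\bar e_b\mid t^j_b>0\},$$

and choose a subset $C_j$ of the support of $t^j$ such that the $\bar e_b$, $b\in C_j$, give a basis of $V_j/V_{j-1}$. The process ends with some $V_h=W$.

Each $t^j$ uses a column which no earlier one uses. So $t^1,\dots,t^h$ are linearly independent, and $h\le k+1$. For $h<j\le k+1$, let $t^j$ be any tight solution and let $C_j=\emptyset$. The sets $C_j$ are disjoint, and

$$\tau\ \text{ and the }\ \bar e_a,\ a\in C_1\cup\dots\cup C_{k+1},\ \text{ form a basis of }W.\tag{2}$$

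In particular, $\sum_j|C_j|=n-k-1$.

The vector $y^j=t^j-\chi(C_j)$ is nonnegative and integer. The new program keeps the columns indexed by the sets $C_j$, with their coefficients $\pi_a$. For each $j$ it has one further index $j^*$, with column $\sum_a m_ay^j_a$ and coefficient $\pi\cdot y^j$. We keep $\pi_0$, and put $A_j=C_j\cup\{j^*\}$. There are $(n-k-1)+(k+1)=n$ columns, and each $\chi(A_j)$ is a tight solution.

Let $z$ be any solution of the new program. Then

$$t=\sum_j\Big(z_{j^*}y^j+\sum_{a\in C_j}z_ae_a\Big)$$

is a solution of (P) with the same value, so the new inequality is valid. If $z$ is tight, then so is $t$, and

$$\tau=\bar t=\Big(\sum_jz_{j^*}\Big)\tau+\sum_j\sum_{a\in C_j}(z_a-z_{j^*})\bar e_a .$$

By (2), $\sum_jz_{j^*}=1$ and $z_a=z_{j^*}$ for $a\in C_j$. Hence $z=\chi(A_j)$ for some $j$. Q.E.D.

**Lemma 3:** Let (1) be in block form. As $U$ ranges over the nonempty proper subsets of all the blocks, the elements $m(U)$ are distinct, and none equals $0$ or $d$.

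**Proof:** Let $U$ be a nonempty proper subset of $A_j$. Suppose an integer vector $z\ge0$ satisfies $\sum m_az_a=m(U)$ and $\pi\cdot z\le\pi(U)$. Then $\chi(A_j\setminus U)+z$ is a solution of value at most $\pi_0$, so it is tight. It uses an element of $A_j$, so it equals $\chi(A_j)$. Therefore $z=\chi(U)$.

If $m(U')=m(U)$, we may assume $\pi(U')\le\pi(U)$, and the choice $z=\chi(U')$ shows $U'=U$. If $m(U)=0$, we get a contradiction from $z=0$ when $\pi(U)\ge0$, and from $z=2\chi(U)$ otherwise. Finally, $m(U)=d$ would give $m(A_j\setminus U)=0$. Q.E.D.

**Theorem 4:** Suppose either that $H$ is finite of order $D$, or that $H=Z^p$, the columns are nonnegative, and $D=\prod_i(d_i+1)$. Then the dimension $k$ of any minimal inequality satisfies

$$(k+1)\big(2^{n/(k+1)}-2\big)\le D-2.\tag{3}$$

**Proof:** Pass to block form by Theorem 2. In the second case, every $m(U)$ in Lemma 3 lies between $0$ and $d$. So in both cases $\sum_j(2^{|A_j|}-2)\le D-2$. Since $\sum_j|A_j|=n$, convexity gives (3). Q.E.D.

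The exchange in Lemma 3 goes back to Gomory [10], and (3) interpolates between consequences of two of his results. For $k=0$ it reads $2^n\le D$, his bound on the support of a vertex. For $n=D-1$ it gives $k+1\ge n/2$, which for the master problem follows from his complementarity relations.

The next bound takes the structure of the group into account. Given integers $q_1,\dots,q_p\ge2$, put $w=\sum_i(q_i-1)$. Let $N(\ell)$ be the number of integer vectors $x$ with $0\le x_i<q_i$ and $1\le|x|\le\ell$.

**Theorem 5:** Let $\ell$ be an integer with $0\le\ell<w$, and let $s=\lfloor w/(\ell+1)\rfloor$. Let $k$ be the dimension of a minimal inequality for (P).

1) If $H=Z^p$, the columns are nonnegative, and $d=(q_1-1,\dots,q_p-1)$, then
$$n\le s(k+1)+N(\ell).$$

2) If $H=Z_{q_1}\times\dots\times Z_{q_p}$, where the $q_i$ are powers of one prime, then for every $d\ne0$,
$$n\le s(k+1)+2N(\ell).$$

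**Proof:** By Theorem 2 we may assume block form.

1) In each block the numbers $|m_a|$ add up to $w$, so at most $s$ of them exceed $\ell$. A column with $|m_a|\le\ell$ is not a whole block. By Lemma 3 such columns are distinct and nonzero. They are also at most $d$, so there are at most $N(\ell)$ of them.

2) Every $\pi_a$ is positive, since otherwise adding $|H|e_a$ to a tight solution would give another tight solution.

Let $F$ be the prime field whose characteristic divides the $q_i$. Write $X^g$, $g\in H$, for the standard basis of the group ring $F[H]$. The elements $Y_i=X^{e_i}-1$ satisfy $Y_i^{q_i}=0$, and the monomials $\prod_iY_i^{x_i}$ with $0\le x_i<q_i$ form a basis of $F[H]$. Let $I$ be the span of those with $|x|>\ell$. Then $I+F\cdot1$ has codimension $N(\ell)$. Since $(s+1)(\ell+1)>w$,

$$\text{the product of any }s+1\text{ elements of }I\text{ is zero.}\tag{4}$$

Identify $A$ with $\{1,\dots,n\}$, and let $\beta(a)$ be the number of the block containing $a$. We order $A$ lexicographically in two ways:

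- the *first order* compares the triples $(\pi_a,\beta(a),a)$;
- the *second order* compares the triples $(\pi_a,-\beta(a),a)$.

Call $a$ *exceptional* for an order if $X^{m_a}$ is not in the span of $I$, $1$, and the $X^{m_b}$ with $b$ preceding $a$. Each order has at most $N(\ell)$ exceptional indices. It therefore suffices to show that no block contains $s+1$ indices which are exceptional for neither order.

Suppose $a_0,\dots,a_s\in A_j$ are distinct indices of this kind. Note that $s\ge1$. We use the second order for $a_0$, and the first order for $a_1,\dots,a_s$. For each $i$ there is an element

$$f_i=X^{m_{a_i}}-c_i-\sum_{b\text{ precedes }a_i}c_{ib}X^{m_b}\in I,$$

with $c_i,c_{ib}\in F$. We regard the constant term as belonging to a dummy index, with column $0$ and coefficient $0$ in (1).

By (4), $f_0f_1\cdots f_s=0$, so the product of the leading terms must cancel. Hence there is a tuple $(b_0,\dots,b_s)\ne(a_0,\dots,a_s)$ with

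$$\sum_im_{b_i}=\sum_im_{a_i},$$

in which each $b_i$ equals $a_i$, precedes $a_i$, or is the dummy. In every case $\pi_{b_i}\le\pi_{a_i}$.

In the solution $\chi(A_j)$, replace each $a_i$ by $b_i$, omitting dummies. The result is a solution of value at most $\pi_0$. By validity it is tight, and $\pi_{b_i}=\pi_{a_i}$ for all $i$. In particular, no $b_i$ is the dummy. The new solution is therefore some $\chi(A_{j'})$, and all the $b_i$ lie in $A_{j'}$.

The first order gives $j'=\beta(b_1)\le j$, and the second gives $j'=\beta(b_0)\ge j$. So $j'=j$, and the $b_i$ are a rearrangement of the $a_i$. Both orders now give $b_i\le a_i$ as integers. This forces $b_i=a_i$ for every $i$, a contradiction. Q.E.D.

Part 1) is elementary, because a solution has room for only a few large columns. Part 2) says that nearly the same inequality survives reduction modulo the $q_i$, where that reason no longer applies.

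The use of (4) is due to Olson [15]. Its combination with leading terms is adapted from Petrov's group ring version [16] of the cap set method of [6] and [9]. Theorem 2 is what lets us apply that method to an arbitrary minimal inequality.

## Section 2: The Least Dimension

Our examples begin in block form. We then add a few columns, so that the hull has large dimension while the face stays small. The following is a standard form of lifting.

**Lemma 6:** Suppose (P) has a minimal inequality of dimension $k$. Adjoin $u$ columns, each of which is used by some solution of the enlarged program. Then the enlarged program has a minimal inequality of dimension at most $k+u$.

**Proof:** The old hull is a face of the new one, so the given inequality yields a face $\Phi$ of the new hull, of dimension $k$. Suppose $t_a$ vanishes on $\Phi$. It does not vanish on the whole hull, so $\Phi$ is a proper face. The faces of dimension $k+1$ containing $\Phi$ affinely span the hull, so $t_a$ does not vanish on one of them. Replace $\Phi$ by that face and repeat. After at most $u$ steps no variable vanishes on the face, and Lemma 1 applies to any inequality defining it. Q.E.D.

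Let $s\ge2$ and $q\ge2$, and let $d\in Z^p$ have all entries in $\{1,\dots,q-1\}$. An *$s$-system* of size $K$ for $(d,q)$ consists of nonnegative vectors $m_{j,i}\in Z^p$ and real *weights* $\omega_{j,i}$. Here $j$ runs over $K$ *labels*, and $i$ runs over the *colors* $1,\dots,s$. We require:

a) For each label $j$, $\ \sum_im_{j,i}=d$ and $\sum_i\omega_{j,i}=0$.

b) Every other selection of at most $s$ pairs $(j,i)$, with repetitions allowed, whose vectors add up to $d$ modulo $q$, has exactly $s$ members and positive total weight.

**Lemma 7:** Suppose $p+s\le n<\prod_i(d_i+1)$, and there is an $s$-system for $(d,q)$ of size at least $n/s$. Then there are $n$ distinct nonzero integer columns between $0$ and $d$ with the following properties.

1) Both in $Z^p$ and in $Z_q^p$, (P) has a minimal inequality of dimension less than $n/s+p+s$.

2) The hulls of these two programs have dimensions $n-p$ and $n$, respectively.

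**Proof:** Keep $K'=\lfloor(n-p)/s\rfloor$ labels. Give the column $m_{j,i}$ the coefficient $1+\varepsilon\omega_{j,i}$, where $\varepsilon>0$ is so small that all coefficients exceed $s/(s+1)$. Put $\pi_0=s$.

A solution with $|t|>s$ has value greater than $s$. By a) and b), the inequality is therefore valid and in block form for both programs, with one block for each label. By Lemma 3 the columns are distinct and nonzero.

Adjoin the missing unit vectors, and then other nonzero vectors between $0$ and $d$, until there are $n$ distinct columns. This is possible because $n-sK'\ge p$, and it adds fewer than $p+s$ columns. Every column can be completed to a solution by unit vectors, so Lemma 6 gives 1).

The completions of the $n-p$ non-unit columns, together with the solution made of unit vectors alone, are affinely independent. The constraint matrix has rank $p$, so the hull in the case of $Z^p$ has dimension $n-p$. The hull of a group problem always has dimension $n$. Q.E.D.

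For fixed $q$, define

$$\Gamma_s=\min_{0<x\le1}\ x^{-(q-1)/s}\,(1+x+\dots+x^{q-1}),\qquad s\ge2.\tag{5}$$

These numbers satisfy $q=\Gamma_2>\Gamma_3>\cdots$ and tend to $1$. For $q=2$, $\log_2\Gamma_s$ is the binary entropy of $1/s$. For $q=3$, $\Gamma_3=2.755\ldots$ is the cap set constant of [9].

We shall use the following result of Lovász and Sauermann [13, Proposition 3.1], which extends [12].

> Fix $q\ge2$ and $s\ge3$, and let $p'\to\infty$ through multiples of $s$. There are vectors $x_{j,i}\in\{0,\dots,q-1\}^{p'}$, for $1\le i\le s$ and at least $\Gamma_s^{\,p'-O(\sqrt{p'})}$ labels $j$, with two properties. First, $|x_{j,i}|=(q-1)p'/s$. Second, $\sum_ix_{j_i,i}=(q-1)\mathbf 1$ if and only if $j_1=\dots=j_s$.

**Lemma 8:** There are $s$-systems with the following parameters, where $L,u,h$ denote positive integers.

1) For $d=(q-1)\mathbf 1$, with $q$ and $s$ fixed and $p\to\infty$: size $\Gamma_s^{\,p-o(p)}$.

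2) For $d=(q-1)\mathbf 1$ and $p\ge u\big(\lceil (s-1)/(q-1)\rceil+L-1\big)+s$: size $L^u$.

3) For $s=ph\ge2$, $\ q\ge s^32^hL$, and a suitable $d\ge L\mathbf 1$: size $L^p$.

**Proof:** We first make an observation which serves for 1) and 2). Let $p'\le p-s$. Suppose nonnegative vectors $x_{j,i}\in Z^{p'}$ satisfy $\sum_ix_{j,i}=(q-1)\mathbf 1$, with $|x_{j,i}|$ independent of $j$. Divide the other $p-p'$ rows into $s$ nonempty classes. Extend $x_{j,i}$ to $m_{j,i}$ by putting $q-1$ in the rows of class $i$ and $0$ in the other classes.

In a selection whose sum is congruent to $(q-1)\mathbf 1$, the number of members of each color is congruent to $1$ modulo $q$. If there are at most $s$ members, there is thus exactly one member $(j_i,i)$ of each color. Every co-ordinate of $\sum_ix_{j_i,i}$ is then at least $q-1$, and the co-ordinates add up to $(q-1)p'$. Hence

$$\sum_ix_{j_i,i}=(q-1)\mathbf 1\quad\text{in }Z^{p'}.\tag{6}$$

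So b) need only be checked for selections satisfying (6).

1) Take $p'=s\lfloor p/s\rfloor-s$ and all weights zero. For $s\ge3$, use the vectors of Lovász and Sauermann. For $s=2$, use the pairs $x,\ (q-1)\mathbf 1-x$, where $x\in\{0,\dots,q-1\}^{p'}$ and $|x|$ has its most frequent value.

In 2) and 3) the labels are integer vectors. With the Euclidean norm, the weights are

$$\omega_{j,i}=\|j\|^2\quad(i<s),\qquad\omega_{j,s}=-(s-1)\|j\|^2 .$$

If a selection with one member of each color satisfies

$$j_1+\dots+j_{s-1}=(s-1)j_s,\tag{7}$$

then its total weight is $\sum_{i<s}\|j_i-j_s\|^2$. This is positive unless all the labels agree, so it suffices to derive (7).

2) First let $u=1$ and $p'=\lceil(s-1)/(q-1)\rceil+L-1$. For $j\in\{0,\dots,L-1\}$ put

$$x_{j,i}=e_{\lceil i/(q-1)\rceil+j}\quad(i<s),\qquad x_{j,s}=(q-1)\mathbf 1-\sum_{i<s}x_{j,i}.$$

For fixed $j$, no unit vector occurs more than $q-1$ times, so $x_{j,s}\ge0$. Equation (6) says that $\sum_{i<s}x_{j_i,i}=\sum_{i<s}x_{j_s,i}$. Applying the linear form $e_c\mapsto c$ gives (7).

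For general $u$, take labels in $\{0,\dots,L-1\}^u$, and use a separate set of rows for each co-ordinate of the label.

3) Let $c_1,\dots,c_s$ be the vectors $2^be_l$, for $0\le b<h$ and $1\le l\le p$. Let $M=s^2L$. For $j\in\{0,\dots,L-1\}^p$ put

$$m_{j,i}=Mc_i+j\quad(i<s),\qquad m_{j,s}=Mc_s+(s-1)\big((L-1)\mathbf 1-j\big),$$

$$d=M(2^h-1)\mathbf 1+(s-1)(L-1)\mathbf 1 .$$

Then a) holds, and all entries are less than $M2^h$. A sum of at most $s$ of the $m_{j,i}$ has entries less than $sM2^h\le q$. So if it is congruent to $d$, it equals $d$.

In such a sum, the second terms of the $m_{j,i}$ contribute a nonnegative amount less than $M$ to each row. Hence the $c_i$ in the selection add up to $(2^h-1)\mathbf 1$, and the second terms add up to $(s-1)(L-1)\mathbf 1$.

Writing $2^h-1$ as a sum of powers of two takes at least $h$ terms, and only the binary expansion takes exactly $h$. Since $s=ph$, each color occurs exactly once. The equation for the second terms is then (7). Q.E.D.

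Systems with weights are a variant of the border sum-free sets of [5]. The use of squares to exclude nontrivial solutions of (7) comes from Behrend [2].

Fix $q\ge2$. Let $\kappa(p,n)$ be the least dimension of a minimal inequality, over all programs in $Z^p$ with $d=(q-1)\mathbf 1$ and $n$ distinct nonzero columns from $\{0,\dots,q-1\}^p$. For $q=2$ these are the set partitioning problems. Let $\kappa^*(p,n)$ be the corresponding minimum over all group problems in $Z_q^p$ with $n$ distinct nonzero columns and any $d\ne0$.

**Theorem 9:** Let $p\to\infty$ and $n=n(p)$. Suppose one of the following holds, and define $\rho$ accordingly.

1) $n^{1/p}\to\gamma$, where $\Gamma_{s+1}<\gamma<\Gamma_s$ for some $s\ge2$. Put $\rho=s$.

2) $\ln n/\ln p\to\infty$ and $\ln n/p\to0$. Put $\displaystyle\rho=(q-1)\frac{p}{\ln n}\ln\frac p{\ln n}$.

3) $q=2$ and $\ln n/\ln p\to\alpha$, where $\alpha>2$ is finite and not an integer. Put $\rho=p/\lceil\alpha\rceil$.

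Then

$$\kappa(p,n)=(1+o(1))\,n/\rho .$$

If $q$ is a prime power, the same holds for $\kappa^*(p,n)$. These asymptotic values are attained by programs whose hulls have dimensions $n-p$ and $n$, respectively.

**Proof:** We use Theorem 5 with $w=(q-1)p$ for the lower bounds, and Lemma 7 for the upper bounds. In every case $\rho=O(p)$ and $p=o(n/\rho)$. Hence the term $p+s$ in Lemma 7 is negligible, as is the difference between $k$ and $k+1$. The condition $p+s\le n<q^p$ holds for large $p$.

*Case 1.* Take $\ell=\lfloor w/(s+1)\rfloor$, so that $\lfloor w/(\ell+1)\rfloor\le s$. For $0<x\le1$ we have

$$N(\ell)\,x^{w/(s+1)}\le(1+x+\dots+x^{q-1})^p.$$

Hence $N(\ell)\le\Gamma_{s+1}^{\,p}=o(n)$, and Theorem 5 gives $k+1\ge(1-o(1))n/s$.

Since $\gamma<\Gamma_s$, part 1) of Lemma 8 gives an $s$-system of size at least $n$ for large $p$. Lemma 7 gives the upper bound.

*Case 2.* Put $\lambda=p/\ln n$ and $\mu=\ln n/\ln\lambda$. Both tend to infinity, and $\rho=(q-1)\lambda\ln\lambda=w/\mu$. Fix $0<\varepsilon<1$.

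Take $\ell=\lfloor(1-\varepsilon)\mu\rfloor$. Then $w/(\ell+1)\le\rho/(1-\varepsilon)$. Also $p/\ell$ is asymptotic to $\lambda\ln\lambda/(1-\varepsilon)$, so

$$\ln N(\ell)\le\ln\binom{p+\ell}{\ell}\le\ell\ln\frac{e(p+\ell)}{\ell}=(1-\varepsilon+o(1))\ln n .$$

Thus $N(\ell)=o(n)$, and $k+1\ge(1-\varepsilon-o(1))n/\rho$.

For the upper bound, use part 2) of Lemma 8 with

$$s=\lfloor(1-\varepsilon)\rho\rfloor,\qquad L=\lceil\lambda\rceil,\qquad u=\lceil\mu\rceil .$$

The size is $L^u\ge\lambda^\mu=n$. Since $L=o(s)$ and $s=o(p)$, the number of rows required is $(1-\varepsilon+o(1))p$. Lemma 7 therefore gives dimension at most $(1+o(1))n/((1-\varepsilon)\rho)$. Now let $\varepsilon\to0$.

*Case 3.* Put $u=\lfloor\alpha\rfloor$, so that $\rho=p/(u+1)$. With $\ell=u$ we have $N(\ell)=O(p^u)=o(n)$, which gives the lower bound.

For the upper bound, fix $0<\varepsilon<1$ and take $s=\lfloor(1-\varepsilon)\rho\rfloor$ and $L=\lfloor\varepsilon p/u\rfloor$. Part 2) of Lemma 8 requires $u(s+L-2)+s\le p$ rows. Since $\alpha-1<u$, we have $L^u\ge n/s$ for large $p$. Apply Lemma 7 and let $\varepsilon\to0$. Q.E.D.

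Theorem 9 makes no claim at the thresholds $\gamma=\Gamma_s$. When $q$ is not a prime power, the proof gives the upper bound on $\kappa^*$, but we have no matching lower bound.

We next fix the number of rows and let the entries grow. The case $p=1$ covers knapsack equations and cyclic groups.

**Theorem 10:** Fix $p$. Let the integers $\Delta$ and $n$ vary so that

$$\lambda=\log_2(\Delta^p/n)\to\infty\qquad\text{and}\qquad n\ge\lambda^3 .$$

Consider either of the following classes of programs, with $n$ distinct nonzero columns and any $d\ne0$:

1) programs in $Z^p$ whose columns have entries of absolute value at most $\Delta$;

2) group problems in $Z_\Delta^p$.

In each class, the least dimension of a minimal inequality is

$$\Big(1+O\Big(\frac{\log\lambda}{\lambda}\Big)\Big)\frac n\lambda ,\tag{8}$$

where the implied constant depends only on $p$. This estimate is attained by programs whose hulls have dimensions $n-p$ and $n$, respectively.

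**Proof:** For the lower bound, pass to block form by Theorem 2. Let $b_u$ be the number of blocks with more than $u$ members, so that $n=\sum_{u\ge0}b_u$.

For $u\ge1$, choose $u$ original columns in each of these $b_u$ blocks. Their nonempty subsets are proper subsets of blocks, so by Lemma 3 they give $b_u(2^u-1)$ distinct sums. In either class, at most $(3u\Delta)^p$ values are available for these sums. Hence

$$b_u\le(3u)^p\,2^{\lambda+1-u}\,n .$$

Put $U=\lceil\lambda+(p+1)\log_2\lambda\rceil$. Using $b_u\le k+1$ for $u<U$, we get

$$n\le U(k+1)+O\big(U^p2^{\lambda-U}n\big)=U(k+1)+O(n/\lambda).$$

Since $n\ge\lambda^3$, this gives the lower bound in (8).

For the upper bound, put

$$h=\lfloor\lambda/p-4\log_2\lambda\rfloor,\qquad s=ph,\qquad L=\lceil n^{1/p}\rceil .$$

Then $s=\lambda-O(\log\lambda)$, and for large $\lambda$,

$$s^32^hL\le\lambda^3\cdot\Delta n^{-1/p}\lambda^{-4}\cdot2n^{1/p}\le\Delta .$$

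Part 3) of Lemma 8, with $q=\Delta$, gives an $s$-system of size $L^p$. We have $p+s\le n\le L^p<\prod_i(d_i+1)$. By Lemma 7, both classes contain programs with hulls of the stated dimensions and a minimal inequality of dimension less than $n/s+p+s$. Since $n\ge\lambda^3$, this quantity has the form (8). Q.E.D.

The vertex bounds of [1] and [3] do not depend on $n$, so they give only dimension of order $n/\log\Delta$ for fixed $p$. Theorem 10 shows that the governing quantity is the proportion of possible columns which are present.

Finally, we return to the mixed constraints of [11], with real data and $p$ rows:

$$\text{(MP)}\qquad\sum_{a\in A}m_at_a+\sum_{b\in B}p_br_b=d,\qquad t\ge0\text{ and integer},\quad r\ge0 .$$

Here $A$ and $B$ are finite, and $n=|A|+|B|$. Minimality and dimension are defined as before, for inequalities $\pi\cdot t+\sigma\cdot r\ge\pi_0$ with real coefficients. In contrast to integer columns, any number of continuous columns can cause only a bounded loss of dimension.

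**Theorem 11:** Suppose the solution set of (MP) is nonempty and bounded, and let $\nu=|A|$. Then the dimension $k$ of every minimal inequality satisfies

$$n-k\le\nu+1+(p-1)2^\nu .\tag{9}$$

Whenever $p>\nu\ge1$, equality holds for a minimal inequality of some such program whose hull has dimension $n-p$.

**Proof:** By [11, Theorem 9], every variable is positive in some tight solution. Let $B_1,\dots,B_h$ be the inclusion-maximal nonempty supports of $r$ among the tight solutions $(t,r)$. They cover $B$. Choose a tight solution $(t^j,r^j)$ for each $B_j$.

If $t^i\equiv t^j$ modulo $2$, the midpoint of the two solutions is a tight solution whose continuous support is $B_i\cup B_j$. Maximality forces $i=j$. Hence $h\le2^\nu$.

Let $\Lambda$ be spanned by the differences of tight solutions. Let $\Lambda'$ be spanned by $\Lambda$, one tight solution, and the $e_a$ for $a\in A$. Then $\dim\Lambda'\le k+1+\nu$.

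If $z\in R^{B_j}$ satisfies $\sum p_bz_b=0$, then $(t^j,r^j\pm\varepsilon z)$ are solutions for small $\varepsilon$. Both must be tight, so $(0,z)\in\Lambda$. These $z$ form a subspace of codimension at most $p$ in $R^{B_j}$. The vector $r^j$ lies outside this subspace, by boundedness, and $(0,r^j)\in\Lambda'$.

The image of $R^{B_j}$ modulo $\Lambda'$ therefore has dimension at most $p-1$. These images span the quotient of $R^{A\cup B}$ by $\Lambda'$, and (9) follows.

For equality, place around each point $(v,0)\in R^{p-1}$, $v\in\{0,1\}^\nu$, a simplex which contains that point in its interior. Take its $p$ vertices at distance less than $1/2$ from the point. Let $y_b$, $b\in B$, be all these $p2^\nu$ vertices, and impose

$$\sum_by_br_b=(t,0),\qquad\sum_br_b=1 .$$

Every solution has $t\in\{0,1\}^\nu$. Over each such $t$ there is a solution with $r>0$, so the solutions over $t$ have dimension $|B|-p$. The hull therefore has dimension $n-p$.

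Define affine functions $g_v(y)=\sum_{i\le\nu}(2v_i-1)(y_i-v_i)$, and put $\sigma_b=\max_vg_v(y_b)$. This maximum is attained only by the $v$ whose simplex has $y_b$ as a vertex. For any solution,

$$\sigma\cdot r\ge\sum_bg_t(y_b)r_b=g_t(t,0)=0,$$

with equality exactly when $r$ is supported on the simplex of $t$.

Thus $\sigma\cdot r\ge0$ has exactly $2^\nu$ tight solutions. They are affinely independent, and together they use every variable. The inequality is minimal by the first argument in Lemma 1. Since $k=2^\nu-1$ and $n=\nu+p2^\nu$, equality holds in (9). Q.E.D.

The parity argument in this proof is the classical one associated with Doignon's theorem [7].

## References

1. I. Aliev, J. De Loera, F. Eisenbrand, T. Oertel and R. Weismantel, "The Support of Integer Optimal Solutions," *SIAM Journal on Optimization* 28 (2018), 2152–2157.

2. F. A. Behrend, "On Sets of Integers Which Contain No Three Terms in Arithmetical Progression," *Proceedings of the National Academy of Sciences* 32 (1946), 331–332.

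3. S. Berndt, K. Jansen and K.-M. Klein, "New Bounds for the Vertices of the Integer Hull," arXiv:2006.10847.

4. C. E. Blair, "Minimal Inequalities for Mixed Integer Programs," *Discrete Mathematics* 24 (1978), 147–151.

5. J. Blasiak, T. Church, H. Cohn, J. A. Grochow, E. Naslund, W. F. Sawin and C. Umans, "On Cap Sets and the Group-Theoretic Approach to Matrix Multiplication," *Discrete Analysis* 2017:3.

6. E. Croot, V. F. Lev and P. P. Pach, "Progression-Free Sets in $Z_4^n$ Are Exponentially Small," *Annals of Mathematics* 185 (2017), 331–337.

7. J.-P. Doignon, "Convexity in Cristallographical Lattices," *Journal of Geometry* 3 (1973), 71–85.

8. F. Eisenbrand and G. Shmonin, "Carathéodory Bounds for Integer Cones," *Operations Research Letters* 34 (2006), 564–568.

9. J. S. Ellenberg and D. Gijswijt, "On Large Subsets of $F_q^n$ with No Three-Term Arithmetic Progression," *Annals of Mathematics* 185 (2017), 339–343.

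10. R. E. Gomory, "Some Polyhedra Related to Combinatorial Problems," *Linear Algebra and Its Applications* 2 (1969), 451–558.

11. R. G. Jeroslow, "Minimal Inequalities," Management Sciences Research Report no. 362, Carnegie-Mellon University, 1975; also *Mathematical Programming* 17 (1979), 1–15. Theorem numbers refer to the report.

12. R. Kleinberg, W. Sawin and D. Speyer, "The Growth Rate of Tri-Colored Sum-Free Sets," *Discrete Analysis* 2018:12.

13. L. M. Lovász and L. Sauermann, "A Lower Bound for the $k$-Multicolored Sum-Free Problem in $Z_m^n$," *Proceedings of the London Mathematical Society* 119 (2019), 55–103; arXiv:1804.08837.

14. R. R. Meyer, "On the Existence of Optimal Solutions to Integer and Mixed-Integer Programming Problems," *Mathematical Programming* 7 (1974), 223–235.

15. J. E. Olson, "A Combinatorial Problem on Finite Abelian Groups, I," *Journal of Number Theory* 1 (1969), 8–10.

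16. F. Petrov, "Combinatorial Results Implied by Many Zero Divisors in a Group Ring," arXiv:1606.03256.
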